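# Gradient-Based Federated Regression over the Air: The Exact Energy–Accuracy Trade-off for Gaussian Data and Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning, users transmit simultaneously and a server trains a model from the noisy sum of their signals. We determine the smallest error attainable with a given transmit energy and a fixed number of rounds in a high-dimensional model of this problem. The task is Bayesian linear regression in dimension $d$, with a Gaussian prior, Gaussian features, Gaussian heterogeneity, and $\delta d$ samples split equally among $N$ users. The uplink is a Gaussian multiple access channel without fading, and the downlink is noiseless. Each user accesses its features through $o(d)$ adaptive matrix–vector products, which covers local gradient steps. Encoders, bandwidth and server processing are otherwise unrestricted. As $d\to\infty$ and then $N\to\infty$, the minimum mean-squared error after $R$ rounds with total energy $Ed$ converges to the value of an explicit optimization over $R\times R$ triangular matrices. A linear analog algorithm attains this value with one gradient per user and $d$ channel uses per round. In this regime, digital codes, additional bandwidth and additional local steps therefore give no gain at any finite energy.

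## I. Introduction

Federated learning (FL) trains a model on data that remain with the users [1]. On a wireless uplink, the channel itself can add the users' updates [2], [3]. Receiver noise then enters every iteration, and the quality of the learned model depends on the energy spent.

Gafni, Cohen and Eldar [4] approached this problem from a Bayesian viewpoint. Their BAAF algorithm applies minimum mean-squared error (MMSE) estimation to each channel output. Their COBAAF algorithm adds the control variates of [5], sent in a second transmission, to handle heterogeneous data. These aggregation rules are designed for one round, a prescribed transmitter and a postulated Gaussian law of the local models. This leaves the end-to-end question open. If local updates, transmitters and aggregation are designed jointly over all rounds, how small can the final error be, and which algorithm attains it?

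Earlier work answers parts of this question. For static estimation, Gastpar [6] showed that uncoded transmission is exactly optimal in a Gaussian sensor network at matched bandwidth. Nazer and Gastpar [7] showed how lattice codes can exploit additional bandwidth when computing sums. For OTA statistical estimation [8] and convex optimization [9], [10], lower bounds are known at the level of rates. Without channel noise, round lower bounds for distributed optimization appear in [11], and Bayesian approximate message passing (AMP) is exactly optimal among first-order methods [12], [13]. Coding rates have also been optimized within the family of multi-processor AMP algorithms [14]. We know of no exact finite-energy converse for multi-round OTA learning. The difficulty is that the users' next gradients depend on the server's current model, which depends on all earlier transmissions.

We solve this problem for Gaussian linear regression with many users and $o(d)$ matrix–vector products per user. Our first contribution is the Leave-One-out Bayesian Air aggregation (LOBA) algorithm and its exact asymptotic error. Its leave-one-out correction comes from expectation propagation [15], [16], and its triangular precoder is analogous to the matrix mechanisms of differential privacy [17].

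Our second and main contribution is a matching converse for arbitrary encoders and bandwidth. Using Gaussian conditioning [18], [19], we represent each user's information about the model by a Brownian motion. The user can read this motion only up to a time determined by the accuracy already reached. We then show that transmit energy bounds the correlation between the server's estimates and the Brownian increments. This step is related in spirit to the score attacks of [20].

Section II presents the model and Section III the algorithm. Section IV gives the converse, and Section V evaluates the trade-off. Section VI concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_K$ for orthogonal projection onto $K$. Unless stated otherwise, $o(\cdot)$, $o_P(\cdot)$ and "with high probability" (w.h.p.) refer to $d\to\infty$ with $N$ fixed. Constants $C$ depend on neither $d$ nor $N$.

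## II. System Model and Problem Formulation

### A. Learning Task

Fix $\delta,\sigma>0$ and $G\ge0$. The global model is $\theta\sim\mathcal N(0,I_d)$. User $i\in\{1,\dots,N\}$ has its own model $\theta_i=\theta+\eta_i$, where $\eta_i\sim\mathcal N(0,G^2I_d)$. It holds $n=\lfloor\delta d/N\rfloor$ samples
$$b_i=A_i\theta_i+\sigma\xi_i .$$
Here $A_i\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and $\xi_i\sim\mathcal N(0,I_n)$. The variables $\theta,\eta_i,A_i,\xi_i$ are independent. We set
$$v=\sigma^2+G^2 .$$
The server outputs $\hat\theta$, with error $\mathrm{err}=\|\hat\theta-\theta\|^2/d$.

### B. Communication Channel Model

Training takes a fixed number $R$ of rounds. In round $r$, user $i$ transmits $x_i^r$ and the server receives
$$y^r=\sum_{i=1}^N x_i^r+z^r,$$
where the $z^r$ are independent standard Gaussian vectors. The number of channel uses is arbitrary and may depend on $d$ and $N$. The downlink is noiseless, so we let every user learn $y^r$. The normalized energy of a run is
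$$\mathrm{en}=\frac1d\sum_{i,r}\|x_i^r\|^2 .$$

### C. Admissible Protocols

All parties share an independent random seed $\omega$, and user $i$ knows $b_i$. In each round it may compute products $A_ix$ and $A_i^Tu$, choosing each vector from everything it knows at that moment. It then transmits any measurable function of its knowledge. The output $\hat\theta$ is any measurable function of $(\omega,y^1,\dots,y^R)$.

A sequence of protocols, indexed by $d$, is *admissible* if each user computes at most $k=o(d)$ products in total.

A full or minibatch gradient of the local loss $\frac12\|A_ix-b_i\|^2$ costs two products. Thus FedAvg, SCAFFOLD, BAAF and COBAAF are admissible when they run over this channel with $o(d)$ local steps and parameters chosen offline. They remain admissible under any quantization or channel coding.

## III. The Leave-One-out Bayesian Air Aggregation (LOBA) Algorithm

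### A. Algorithm Design

The algorithm is specified by a lower triangular matrix $L\in\mathbb R^{R\times R}$ with rows $l_1^T,\dots,l_R^T$. Put
$$T_r=\sum_{s\le r}l_sl_s^T,\qquad \psi(p)=\frac{\delta}{v+(1+p)^{-1}} .$$
Starting from $p_0=\rho_0=0$, define
$$\rho_r=\psi(p_{r-1}),\qquad a_r=\sqrt{\rho_r-\rho_{r-1}},\qquad p_r=a^TT_r(I+T_r)^{-1}a. \tag{1}$$
The last expression involves only $a_1,\dots,a_r$. Both $p_r$ and $\rho_r$ are nondecreasing, so the recursion is well defined.

Here $\rho_r$ is the precision about $\theta$ contained in the users' gradients by round $r$, and $p_r$ is the precision delivered to the server. To make this concrete, consider the scalar model
$$Y_r=\sum_{\ell\le r}L_{r\ell}(a_\ell\Theta+V_\ell)+Z_r, \tag{2}$$
where $\Theta,V_\ell,Z_r$ are independent standard Gaussians. Its posterior mean
$$\mathbb E[\Theta\mid Y_1,\dots,Y_r]=\sum_{s\le r}c_{rs}Y_s$$
has error $m_r=1/(1+p_r)$. We define
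$$\boxed{\;D_R(E)=\min_{\substack{L\ \text{lower triangular}\\ \|L\|_F^2\le E}}\ \frac1{1+p_R(L)}\;} \tag{3}$$
The minimum exists by continuity. By Lemma 3 in Appendix A, some minimizer has a zero $\ell$th column whenever $a_\ell=0$. LOBA uses such a minimizer.

**Algorithm 1 (LOBA).** Initialize $\hat\theta^0=0$ and $h_i^0=0$. For $r=1,\dots,R$:

1. The server broadcasts $\hat\theta^{r-1}$.
2. User $i$ removes its own contribution:
$$\hat\theta_i^{r-1}=\hat\theta^{r-1}-\sum_{s<r}c_{r-1,s}\,x_i^s .$$
3. It takes one gradient step and scales the result:
$$h_i^r=\frac{\rho_r}{N}\Big(\hat\theta_i^{r-1}+\frac N\delta A_i^T(b_i-A_i\hat\theta_i^{r-1})\Big).$$
4. It transmits, in $d$ channel uses,
$$x_i^r=\sum_{\ell\le r:\ a_\ell>0}\frac{L_{r\ell}}{a_\ell}\,(h_i^\ell-h_i^{\ell-1}).$$
5. The server sets $\hat\theta^r=\sum_{s\le r}c_{rs}y^s$.

A user that would exceed total energy $Ed/N$ stays silent from then on. The output is $\hat\theta^R$, projected onto the ball of radius $2\sqrt d$.

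### B. Theoretical Analysis

**Theorem 1.** *In the model of Section II, fix $R\ge1$ and $E,\varepsilon>0$. There are $E'<E$ and $N_0$ such that, for every $N\ge N_0$, LOBA with $L$ designed for energy $E'$ satisfies $\mathrm{en}\le E$ surely and*
$$\limsup_{d\to\infty}\mathbb E[\mathrm{err}]\le D_R(E)+\varepsilon .$$

The proof is given in Appendix B. LOBA has the three ingredients of COBAAF: precoding, a local correction and Bayesian aggregation. It differs in two ways. The correction is computed from the user's own past signals and needs no transmission. Also, the transmitter and the estimator both combine all past rounds.

## IV. Optimality among Admissible Protocols

### A. Theoretical Analysis

**Theorem 2.** *In the model of Section II, fix $R\ge1$ and $E,\varepsilon>0$. There is $N_0$ such that, for every $N\ge N_0$ and every admissible sequence of $R$-round protocols,*
$$\lim_{d\to\infty}\mathbb P\big(\mathrm{en}\le E\ \text{ and }\ \mathrm{err}\le D_R(E)-\varepsilon\big)=0 .$$

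The proof is given in Appendix C. The two theorems together determine the optimal error.

**Corollary 1.** *Let $2R\le k(d)=o(d)$. Let $\mathrm{MSE}^*_{d,N}$ be the infimum of $\mathbb E[\mathrm{err}]$ over $R$-round protocols with at most $k(d)$ products per user and $\mathrm{en}\le E$ almost surely. Then*
$$\lim_{N\to\infty}\ \limsup_{d\to\infty}\ \big|\mathrm{MSE}^*_{d,N}-D_R(E)\big|=0 .$$

The converse permits any bandwidth, any code, any division of energy among users and $o(d)$ local steps. LOBA matches it with $d$ analog symbols per round, equal energies and one local step. Heterogeneity affects the limit only through $v=\sigma^2+G^2$, so it costs exactly as much as label noise of the same variance.

### B. Extension to Average Energy Constraints

Suppose that only $\mathbb E[\mathrm{en}]\le E$ is required. The limit in Corollary 1 is then the lower convex envelope of $D_R$ at $E$. For achievability, use $\omega$ to randomize the energy budget. For the converse, apply Theorem 2 on a fine finite grid of energies, bound the probability of exceeding the grid by Markov's inequality, and use Jensen's inequality.

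This lower bound also applies under the per-round power limit $P$ of [4], with $E=NRP/d$ at unit noise variance. We do not claim that it is tight under that stricter constraint.

## V. Evaluation of the Trade-off

Let $\varphi(x)=x/(1+x)$, and note that $\rho_1=\delta/(v+1)$. The noiseless recursion $p_r^\infty=\psi(p_{r-1}^\infty)$, with $p_0^\infty=0$, is the state evolution of Bayesian AMP with noise variance $v$.

**Proposition 1.**

*(i) For one and two rounds,*
$$\frac1{D_1(E)}=1+\rho_1\varphi(E),$$
$$\frac1{D_2(E)}=1+\rho_1\varphi(E)+\max_{0\le x\le E}\big[\psi(\rho_1\varphi(x))-\rho_1\big]\varphi(E-x).$$

*(ii) For every $R$, we have $D_R(E)\ge1/(1+\bar p_R)$, where $\bar p_0=0$ and $\bar p_r=\varphi(E)\psi(\bar p_{r-1})$.*

*(iii) For fixed $R$, as $E\to\infty$,*
$$D_R(E)=\frac1{1+p_R^\infty}+\frac{(\operatorname{tr}H^{1/2})^2}{E}+o(1/E).$$
*Here $a_\ell^\infty=(p_\ell^\infty-p_{\ell-1}^\infty)^{1/2}$ and*
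$$H_{\ell\ell'}=a_\ell^\infty a_{\ell'}^\infty\sum_{r\ge\max(\ell,\ell')}\lambda_r,\qquad \lambda_r=(1+p_R^\infty)^{-2}\prod_{s=r}^{R-1}\psi'(p_s^\infty).$$

The proof is given in Appendix D. Part (i) shows why transmitter memory helps. The first gradient benefits from the entire energy $E$, even though the second round also carries new information. Part (ii) says that energy $E$ costs at least as much as discarding a fraction $1/(1+E)$ of the samples, for every fixed number of rounds. Part (iii) gives the exact leading cost of channel noise.

## VI. Conclusions

We determined the trade-off among energy, rounds and error for Gaussian OTA federated regression, in the limit of high dimension and then many users. Among protocols using $o(d)$ matrix–vector products per user, linear analog transmission with a leave-one-out correction and Bayesian aggregation is optimal at every energy. The proof does not cover unrestricted access to the feature matrices, fading, or a number of rounds growing with $d$. It also does not give the exact optimum at fixed $N$.

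## Appendix A: Technical Lemmas

The first lemma is the standard conditioning property of Gaussian matrices [18], [19].

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_N$ be independent matrices with i.i.d. standard Gaussian entries. Reveal products $\Gamma_iq$ and $\Gamma_i^Tu$ one at a time, choosing each from earlier answers and independent randomness. Let $Q_i$ and $P_i$ project onto the spans of the vectors $q$ and $u$ used with $\Gamma_i$. Given the answers and that randomness, the matrices are independent, and $\Gamma_i$ has the law of*
$$\hat\Gamma_i+P_i^\perp\Gamma_i'Q_i^\perp,\qquad\text{where }\ \hat\Gamma_i=\Gamma_i-P_i^\perp\Gamma_iQ_i^\perp .$$
*Here $\hat\Gamma_i$ is determined by the answers and $\Gamma_i'$ is an independent standard Gaussian matrix.*

**Lemma 2.** *Suppose that under $\mathbb Q$ the vector $w$ is standard Gaussian and independent of a $\sigma$-field $\mathcal G$. If $w$ is square integrable under $\mathbb P'$, then*
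$$\mathbb E'\big\|\mathbb E'[w\mid\mathcal G]\big\|^2\le2\,\mathrm{KL}(\mathbb P'\|\mathbb Q).$$

*Proof.* For $\mathcal G$-measurable $h$, we have $\mathbb E_{\mathbb Q}\exp(h^Tw-\|h\|^2/2)=1$. The variational inequality for relative entropy gives $\mathbb E'[h^Tw-\|h\|^2/2]\le\mathrm{KL}(\mathbb P'\|\mathbb Q)$. Take $h=\mathbb E'[w\mid\mathcal G]$. ∎

**Lemma 3.** *Let $0=\rho_0\le\dots\le\rho_R$ and $a_\ell=\sqrt{\rho_\ell-\rho_{\ell-1}}$. Let $0=T_0\preceq\dots\preceq T_R$ be $R\times R$ matrices with $\operatorname{tr}T_R\le E$, where $T_r$ vanishes outside its leading $r\times r$ block. Put $p_r=a^TT_r(I+T_r)^{-1}a$, and suppose that $\rho_r\le\psi(p_{r-1})$ for all $r$.*

*Then some lower triangular $L$ has $\|L\|_F^2\le E$ and $p_R(L)\ge p_R$, with a zero $\ell$th column whenever $a_\ell(L)=0$. In particular, $1/(1+p_R)\ge D_R(E)$.*

*Proof.* A Schur complement step writes $T_R-T_{R-1}=l_Rl_R^T+S$, where $S\succeq0$ is supported on the first $R-1$ coordinates. Add $S$ to $T_{R-1}$ and continue downward. This gives vectors $l_s$, supported on the first $s$ coordinates, with
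$$T_r\preceq\sum_{s\le r}l_sl_s^T,\qquad \sum_s\|l_s\|^2\le E .$$
Since $T(I+T)^{-1}$ is increasing in $T$,
$$p_r\le\max_{c\in\mathbb R^r}\Big\{2a^T\sum_sc_sl_s-\Big\|\sum_sc_sl_s\Big\|^2-\|c\|^2\Big\}. \tag{4}$$
Equality holds if $T_r=\sum_{s\le r}l_sl_s^T$.

Let $f_s\in L^2(0,\infty)$ equal $(l_s)_\ell/a_\ell$ on each nonempty interval $(\rho_{\ell-1},\rho_\ell]$, and zero elsewhere. It is supported in $[0,\rho_s]$. Moreover $\int f_s=a^Tl_s$ and $\|\sum c_sf_s\|\le\|\sum c_sl_s\|$. Hence
$$p_r\le\Phi(f_1,\dots,f_r):=\max_c\Big\{2\int\sum_sc_sf_s-\Big\|\sum_sc_sf_s\Big\|^2-\|c\|^2\Big\}.$$

Set $p_0'=\rho_0'=0$. Recursively, put $\rho_r'=\psi(p_{r-1}')$, obtain $f_r'$ by averaging $f_r$ on each interval $(\rho'_{\ell-1},\rho'_\ell]$ with $\ell\le r$, and put $p_r'=\Phi(f_1',\dots,f_r')$.

Suppose that $p_s'\ge p_s$ for all $s<r$. Then $\rho_s'\ge\rho_s$ for all $s\le r$. Therefore $f_1',\dots,f_r'$ are the images of $f_1,\dots,f_r$ under one averaging operator. This operator preserves integrals and contracts norms, so $p_r'\ge p_r$.

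Finally, let $L_{r\ell}$ be $(\rho_\ell'-\rho_{\ell-1}')^{1/2}$ times the value of $f_r'$ on the $\ell$th interval, and zero if that interval is empty. Then $\|L\|_F^2=\sum_r\|f_r'\|^2\le E$, and recursion (1) gives $p_r(L)=p_r'$. ∎

## Appendix B: Proof of Theorem 1

Scaling a minimizer in (3) shows that $D_R(E')\to D_R(E)$ as $E'\uparrow E$. Choose $E'<E$ with $D_R(E')\le D_R(E)+\varepsilon/2$. We first analyze the algorithm without the energy cutoff and the final projection.

Put $M_i=A_i^TA_i-(\delta/N)I$ and $\nu_i=A_i^T(A_i\eta_i+\sigma\xi_i)$. Then
$$h_i^r=\frac{\rho_r}N\theta+\frac{\rho_r}\delta\zeta_i^r,\qquad \zeta_i^r=\nu_i+M_i(\theta-\hat\theta_i^{r-1}). \tag{5}$$

Call $\theta$, the $z^s$ and the $\nu_j$ *sources*. A *word* is a vector $M_{i_1}\cdots M_{i_t}u$, where $t\ge0$, $u$ is a source and consecutive indices differ. If $u=\nu_j$ and $t\ge1$, we also require $i_t\ne j$. The word *starts with* $i_1$, and the word $\nu_j$ starts with $j$.

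By Step 2 of the algorithm, $\hat\theta_i^{r-1}$ is a linear combination of $\theta$, the $z^s$, and the $\zeta_j^s$ with $j\ne i$. By induction, $\zeta_i^r$ is a combination of words starting with $i$. Likewise, $\theta-\hat\theta_i^{r-1}$ is a combination of words not starting with $i$. The coefficients do not depend on $d$.

Write $\langle u,u'\rangle$ for the limit in probability of $u^Tu'/d$. Given the feature matrices, the sources are independent Gaussian vectors. Their covariances are $I$, or $\sigma^2A_j^TA_j+G^2(A_j^TA_j)^2$ for $\nu_j$. All these matrices have bounded norm w.h.p. Thus words with different sources are asymptotically orthogonal, and the other inner products concentrate around normalized traces.

Independent real Wishart matrices are asymptotically free [21], [22]. We use the following standard consequence. Consider two products of trace-centered polynomials in the $A_i^TA_i$, with consecutive indices distinct. Their normalized trace inner product tends to zero unless the index sequences coincide. If they coincide, it tends to the product of the inner products of corresponding factors.

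For source $\nu_j$, split the covariance into its normalized trace times $I$ and a centered part. The centered part contributes zero, because it appends the index $j$ to one sequence and the other sequence does not end in $j$. Also $\operatorname{tr}M_i^2/d\to\delta/N$. It follows that distinct words are asymptotically orthogonal, and that prefixing a word by $M_i$ multiplies its squared norm by $\delta/N$.

Consequently, $\zeta_i^r$ is orthogonal to $\theta$, to every $z^s$, and to every $\zeta_j^s$ with $j\ne i$. Furthermore,
$$\langle\zeta_i^s,\zeta_i^r\rangle=\frac\delta N\Big(v+\frac{G^2\delta}N+\langle\theta-\hat\theta_i^{s-1},\theta-\hat\theta_i^{r-1}\rangle\Big). \tag{6}$$
Induction in (5) and (6) gives $\langle x_i^r,x_i^r\rangle=O(1/N)$. Hence $\hat\theta_i^r-\hat\theta^r$ has normalized norm $O(N^{-1/2})$.

Now let $N\to\infty$. We claim that the inner products among $\theta,y^1,\dots,y^r$ converge to the covariances in (2). Suppose this holds before round $r$. Orthogonality of nested linear MMSE estimates gives, for $s\le t\le r$,
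$$\langle\theta-\hat\theta^{s-1},\theta-\hat\theta^{t-1}\rangle\to m_{t-1}.$$
By (5) and (6), the vectors $\sum_ih_i^s-\rho_s\theta$ and $\sum_ih_i^t-\rho_t\theta$ have limiting inner product
$$\frac{\rho_s\rho_t}{\delta^2}\,\delta(v+m_{t-1})=\rho_s .$$
Their increments divided by $a_\ell>0$ are therefore orthonormal in the limit. They are also orthogonal to $\theta$ and the channel noise. This is model (2) through round $r$, which proves the claim.

The same calculation gives $N\langle x_i^r,x_i^r\rangle\to\|l_r\|^2$. For large $N$, the error thus converges in probability to at most $D_R(E)+\varepsilon$, and w.h.p. neither the cutoff nor the projection is active. The projection makes the error uniformly integrable, so the bound holds in expectation. ∎

## Appendix C: Proof of Theorem 2

Steps 1–5 keep $N$ fixed and large. We increase $k$ by one to count the labels as a product. Let $K_i^r$ be the span of all $x$ for which user $i$ has computed $A_ix$ by round $r$.

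### Step 1: Generating the answers from Brownian motions

Put $\Gamma_i=[\sqrt d\,A_i,\ \xi_i]$, and let $e$ be the last coordinate vector of $\mathbb R^{d+1}$. Condition on $\theta$, $\eta=(\eta_i)$, $\omega$ and the channel noise.

The labels $b_i=\Gamma_i(\theta_i/\sqrt d,\sigma)$ are a right product, which we reveal at the start of round 1. Each $A_ix$ is also a right product. Since $\sigma>0$, knowing $A_i^Tu$ and $b_i$ is equivalent to knowing $\Gamma_i^Tu$ and $b_i$. Thus Lemma 1 applies.

Drop the user index for now. Orthonormalize each query against earlier queries on the same side, and discard redundant ones. A left query $u$ and a right query $q$ then change $\hat\Gamma$ by, respectively,
$$u(Q^\perp\gamma)^T\qquad\text{and}\qquad(P^\perp\gamma')q^T,$$
where $\gamma\in\mathbb R^{d+1}$ and $\gamma'\in\mathbb R^n$ are fresh standard Gaussian vectors.

We generate these vectors as follows. Give each user an independent $d$-dimensional Brownian motion $W$ and a clock $\tau$, initially zero. Before a left query, put
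$$f=\hat\Gamma^Tu,\qquad \chi=\frac{\sqrt N\,f^Te}{\sigma\sqrt d}.$$
If $\chi\ne0$, take the first $d$ coordinates of $\gamma$ to be $(W(\tau+\chi^2)-W(\tau))/\chi$, and advance the clock by $\chi^2$. Draw all other Gaussian variables from an independent auxiliary sequence. At the end, use that sequence to complete $\Gamma$ as in Lemma 1.

Since $\chi$ is known before the increment is read, this construction has the correct joint law. Let $\Omega_i$ consist of $W_i$ and user $i$'s auxiliary sequence. Let $\tau_i^r$ be its clock after round $r$, with $\tau_i^0=0$. The construction has two properties:

- User $i$'s queries and transmissions through round $r$ are functions of $(\theta,\eta,\omega,\Omega_i,y^1,\dots,y^{r-1})$. They use $W_i$ only on $[0,\tau_i^r]$.
- At every stage, the unread increments of $W_i$ form a Brownian motion independent of everything generated so far.

### Step 2: The score and the clock

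Let $s_i=A_i^T\xi_i/\sigma$, and let $\hat s_i^r$ be its conditional mean after round $r$. We claim that
$$\big\|\hat s_i^r-W_i(\tau_i^r)/\sqrt N\big\|=o_P(\sqrt d), \tag{7}$$
$$\tau_i^r\le\frac{\delta}{\sigma^2+\operatorname{dist}(\theta_i,K_i^r)^2/d}+o_P(1). \tag{8}$$

By Lemma 1, the conditional mean of $\Gamma^T\Gamma$ is
$$J=\hat\Gamma^T\hat\Gamma+\operatorname{rank}(P^\perp)\,Q^\perp .$$
The vector $\hat s$ consists of the first $d$ coordinates of $Je/(\sigma\sqrt d)$, and it is initially zero.

At a left query, with $g=Q^\perp\gamma$, the increment of $Je$ is
$$(f^Te)\gamma+\big[-(f^Te)Q\gamma+(g^Te)(f+g)-Q^\perp e\big].$$
The bracket has conditional mean zero. Its conditional second moment is at most $C\big(k(f^Te)^2+\|\hat\Gamma\|^2+d\big)$.

At a right query, with $g'=P^\perp\gamma'$, the increment is
$$(q^Te)\hat\Gamma^Tg'+(g'^T\hat\Gamma e)q+(q^Te)\big(\|g'\|^2-\operatorname{rank}P^\perp\big)q .$$
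This also has conditional mean zero. Since $P^\perp\hat\Gamma=P^\perp\Gamma Q$ has rank at most $k$, its conditional second moment is at most $C\big((q^Te)^2(k\|\hat\Gamma\|^2+n)+\|\hat\Gamma\|^2\big)$.

We have $\|\hat\Gamma\|\le2\|\Gamma\|$, $\mathbb E\|\Gamma\|^2\le Cd$ and $\sum(q^Te)^2\le1$. Also $\mathbb E\sum(f^Te)^2\le n$, because $f^Te$ is a conditional mean of $u^T\xi$ and the vectors $u$ are orthonormal. By martingale orthogonality, the sum of all brackets and right increments has second moment $O(kd)=o(d^2)$. The remaining terms $(f^Te)\gamma$ contribute exactly $W(\tau)/\sqrt N$ to $\hat s$. This proves (7).

After a left query, $u^T\hat\Gamma e=f^Te+g^Te$, and later updates do not change this value. Hence
$$\Big(\sum(f^Te)^2\Big)^{1/2}\le\|\hat\Gamma e\|+O_P(\sqrt k).$$
Moreover,
$$\hat\Gamma e=\sum_{\rm left}(g^Te)u-\sum_{\rm right}(q^Te)P\gamma'+S,\qquad S=\sum_{\rm right}(q^Te)\gamma' .$$
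The first two sums have second moments at most $k$.

The process $\|S\|^2-n\sum(q^Te)^2$ is a martingale. Its increments have conditional variance $4(q^Te)^2\|S\|^2+2n(q^Te)^4$, so Doob's inequality bounds its variance by $O(n)$. Finally,
$$\sum(q^Te)^2=\|Qe\|^2=\frac{\sigma^2}{\sigma^2+\operatorname{dist}(\theta_i,K_i^r)^2/d}.$$
Since $\tau=N\sum(f^Te)^2/(\sigma^2d)$, this proves (8).

### Step 3: Fixing the course of the protocol

Suppose that the theorem fails. Then, for arbitrarily large $N$, some admissible sequence gives the event in the theorem probability bounded away from zero along a subsequence of dimensions.

For $0\le r<R$, let $i_r$ minimize $\operatorname{dist}(\theta,K_i^{r+1})^2/d$ over $i$. Let $\mu_r$ be that minimum, rounded down to a multiple of $1/N$. On $\{\|\theta\|^2\le2d\}$ these variables take finitely many values. Passing to a further subsequence, we can fix their values and retain an event $\mathcal B$ of probability bounded away from zero. From now on $i_r$ and $\mu_r$ are deterministic, and $\mu_0\ge\dots\ge\mu_{R-1}$.

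For $r<R$, set $K^r=K_{i_r}^{r+1}$ and $t^r=\Pi_{K^r}\theta$. Set $K^R=\operatorname{span}(\hat\theta)$, $t^R=\hat\theta$ and $\mu_R=D_R(E)-\varepsilon$. There is no exceptional user $i_R$, and terms involving it are omitted. On $\mathcal B$,
$$\|t^r-\theta\|^2/d\le\mu_r+1/N\qquad(0\le r\le R). \tag{9}$$

*Deterministic clock bounds.* Condition on $\theta$, all data, the seed and the channel noise. This determines $K_i^r$. The vector $\eta_i$ is then Gaussian with covariance at most $G^2I$ and mean
$$G^2A_i^T(\sigma^2I+G^2A_iA_i^T)^{-1}(b_i-A_i\theta).$$
This mean has norm at most $C\|b_i-A_i\theta\|$, which is at most $C\sqrt{d/N}$ w.h.p. Since $\dim K_i^r=o(d)$, we get $\|\Pi_{K_i^r}\eta_i\|\le C\sqrt{d/N}$ w.h.p.

Also $\theta^T\eta_i=o_P(d)$ and $\|\eta_i\|^2/d\to G^2$. Thus, on $\mathcal B$ and outside an event of vanishing probability,
$$\operatorname{dist}(\theta_i,K_i^r)^2/d\ge G^2+\mu_{r-1}-C/\sqrt N .$$
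By (8), for a suitable constant $C_1>0$,
$$\tau_i^r\le\rho_r:=\frac\delta{v+\mu_{r-1}}+\frac{C_1r}{\sqrt N}\qquad\text{for all }i\text{ and }1\le r\le R. \tag{10}$$
In this appendix, $\rho_r$ is defined by (10), with $\rho_0=0$. Put
$$a_\ell=\sqrt{\rho_\ell-\rho_{\ell-1}}>0,\qquad w_{i\ell}=\frac{W_i(\rho_\ell)-W_i(\rho_{\ell-1})}{a_\ell},\qquad w_\ell=\frac1{\sqrt N}\sum_iw_{i\ell}.$$
The vectors $\theta$ and $w_{i\ell}$ are independent standard Gaussians.

*The score identity.* Condition on $\eta$, all data, the seed and the channel noise. This determines $K^r$. The vector $\theta$ is then Gaussian with precision $\Lambda=I+\sigma^{-2}\sum_iA_i^TA_i$. The vector $\theta-\sum_is_i$ is $\Lambda$ times the deviation of $\theta$ from its conditional mean, so it has law $\mathcal N(0,\Lambda)$. Therefore
$$\mathbb E\Big\|\Pi_{K^r}\Big(\theta-\sum_is_i\Big)\Big\|^2\le k\,\mathbb E\|\Lambda\|=o(d).$$

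Take conditional expectations at the stage where round $r$ is complete and user $i_r$ alone has made its queries of round $r+1$. The subspace $K^r$ is known at that stage, so
$$\Big\|\Pi_{K^r}\Big(\theta-\sum_{i\ne i_r}\hat s_i^r-\hat s_{i_r}^{r+1}\Big)\Big\|=o_P(\sqrt d).$$
Now apply (7). For $i\ne i_r$, on $\{\tau_i^r\le\rho_r\}$ the increment $W_i(\rho_r)-W_i(\tau_i^r)$ is unread at this stage. Its projection onto $K^r$ therefore has second moment at most $k\rho_r$. For the exceptional user, $\|W_{i_r}\|\le C\sqrt d$ w.h.p., uniformly on the bounded time interval in question. Hence, on $\mathcal B$ and outside an event of vanishing probability,
$$\Big\|\Pi_{K^r}\Big(\theta-\sum_{\ell\le r}a_\ell w_\ell\Big)\Big\|\le C\sqrt{d/N}. \tag{11}$$

Let $\mathcal E\subset\mathcal B$ be the event on which (10) and (11) hold and the Gram matrix of $\{\theta,w_{i\ell}\}$, divided by $d$, is within $d^{-1/4}$ of the identity. Its probability stays bounded away from zero as $d\to\infty$. Write
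$$\mathbb P'=\mathbb P(\cdot\mid\mathcal E),\qquad\langle u,u'\rangle=\mathbb E'[u^Tu']/d .$$

### Step 4: The energy bound

Define
$$\mathcal G_i^r=\sigma\big(\theta,\eta,\omega,(\Omega_j)_{j\ne i},y^1,\dots,y^r\big),\qquad \hat w_{i\ell}^r=\mathbb E'[w_{i\ell}\mid\mathcal G_i^r],$$
$$(T_r)_{\ell\ell'}=\sum_i\langle\hat w_{i\ell}^r,\hat w_{i\ell'}^r\rangle .$$
The conditional means are martingales in $r$, so $0\preceq T_0\preceq\dots\preceq T_R$.

Let $\mathbb Q_i$ be the law of $(\theta,\eta,\omega,\Omega_1,\dots,\Omega_N,y^1,\dots,y^R)$ when user $i$'s signals are omitted from the channel sum. Under $\mathbb Q_i$, the variable $\Omega_i$ is independent of $\mathcal G_i^R$. Multiplying the Gaussian transition densities gives, under $\mathbb P$,
$$\log\frac{d\mathbb P}{d\mathbb Q_i}=\sum_r(x_i^r)^Tz^r+\frac12\sum_r\|x_i^r\|^2 .$$

Stop the first sum before the round in which the total energy first exceeds $Ed$. The stopped sum is a martingale with variance at most $Ed$, and it equals the full sum on $\mathcal E$. Since $\mathbb P(\mathcal E)$ is bounded below,
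$$\mathrm{KL}(\mathbb P'\|\mathbb Q_i)=\frac12\mathbb E'\sum_r\|x_i^r\|^2+o(d).$$
Apply Lemma 2 to $(w_{i1},\dots,w_{iR})$ and sum over $i$:
$$\operatorname{tr}T_R\le E+o(1). \tag{12}$$

The event $\{\tau_i^r\le\rho_r\}$ is determined by $W_i$ on $[0,\rho_r]$ and variables independent of $W_i$. On that event, the same is true of $y^1,\dots,y^r$. So under $\mathbb Q=\mathbb P(\cdot\mid\tau_i^r\le\rho_r)$, the vector $(w_{i\ell})_{\ell>r}$ is standard Gaussian and independent of $\mathcal G_i^r$.

By (10), $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le\log(1/\mathbb P(\mathcal E))=o(d)$. Lemma 2 now gives
$$(T_r)_{\ell\ell}=o(1)\qquad(\ell>r). \tag{13}$$

### Step 5: Constraints on the estimates

Fix $r$ and decompose $t^r$ by setting
$$\alpha=\langle t^r,\theta\rangle,\qquad\beta_\ell=\langle t^r,w_\ell\rangle,\qquad U=t^r-\alpha\theta-\sum_\ell\beta_\ell w_\ell,\qquad u=\langle U,U\rangle^{1/2}.$$
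These scalars are bounded uniformly in $N$ and $d$. By (9), (11) and approximate orthonormality,
$$(1-\alpha)^2+\|\beta\|^2+u^2\le\mu_r+\frac1N+o(1),\qquad\Big|\alpha-\sum_{\ell\le r}a_\ell\beta_\ell\Big|\le\frac C{\sqrt N}. \tag{14}$$

For $i\ne i_r$, the estimate $t^r$ is $\mathcal G_i^r$-measurable. Hence so is
$$U_i=U+N^{-1/2}\sum_\ell\beta_\ell w_{i\ell},$$
whose norm in $\langle\cdot,\cdot\rangle$ is at most $u+C/\sqrt N$. The difference $t^r-U_i$ is a combination of $\theta$ and the other users' increments. Therefore
$$\langle w_{i\ell},t^r\rangle=\langle w_{i\ell},U_i\rangle+o(1)=\langle\hat w_{i\ell}^r,U_i\rangle+o(1).$$

Multiply by $\kappa_\ell/\sqrt N$, where $\kappa\in\mathbb R^R$ is a unit vector, and sum over $i$ and $\ell$. User $i_r$ contributes at most $C/\sqrt N$. The Cauchy–Schwarz inequality and (12) give
$$|\kappa^T\beta|\le u\sqrt{\kappa^TT_r\kappa}+C/\sqrt N+o(1). \tag{15}$$

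### Step 6: Passing to the limit

Take convergent subsequences of all scalars and matrices, first as $d\to\infty$ and then as $N\to\infty$. In the limit, $\rho_r=\delta/(v+\mu_{r-1})$. By (12) and (13), $\operatorname{tr}T_R\le E$ and $T_r$ vanishes outside its leading $r\times r$ block.

Inequality (15) now holds without error terms and for every $\kappa$. It forces $\beta_\ell=0$ for $\ell>r$, so $\alpha=a^T\beta$ by (14). Hence
$$|\alpha|\le|(a-\kappa)^T\beta|+|\kappa^T\beta|\le\sqrt{\|a-\kappa\|^2+\kappa^TT_r\kappa}\ \sqrt{\|\beta\|^2+u^2}.$$
The minimum over $\kappa$ of the first radicand is $p_r:=a^TT_r(I+T_r)^{-1}a$. Thus $\alpha^2\le p_r(\|\beta\|^2+u^2)$. Combining this with (14) gives
$$\mu_r\ge\frac1{1+p_r}\qquad(0\le r\le R).$$

It follows that $\rho_r\le\psi(p_{r-1})$. Lemma 3 then yields $\mu_R\ge D_R(E)$, contradicting $\mu_R=D_R(E)-\varepsilon$. ∎

## Appendix D: Proof of Proposition 1

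*(i)* For $R=1$, the formula is immediate from (1). For $R=2$, we may take $\|l_1\|^2=x$ and $\|l_2\|^2=E-x$. Then $a_1^2=\rho_1$ and $a_2^2=\psi(\rho_1\varphi(x))-\rho_1$. Substitute $t_s=c_sl_s$ in (4) and optimize over the direction of $l_2$. This gives
$$\max_{t_1\in\mathbb R\times\{0\},\ t_2\in\mathbb R^2}\Big\{2a^T(t_1+t_2)-\|t_1+t_2\|^2-\frac{\|t_1\|^2}x-\frac{\|t_2\|^2}{E-x}\Big\},$$
with $t_s=0$ if the corresponding energy is zero. The problem separates by coordinate and has value $a_1^2\varphi(E)+a_2^2\varphi(E-x)$.

*(ii)* Since $\|T_r\|\le E$, we have $p_r\le\varphi(E)\rho_r=\varphi(E)\psi(p_{r-1})$. The claim follows by induction.

*(iii)* Let $a_{[r]}$ be $a$ with the entries after $r$ set to zero. Then
$$p_r=\psi(p_{r-1})-\Delta_r,\qquad\Delta_r=a_{[r]}^T(I+T_r)^{-1}a_{[r]}\ge0 .$$
On $[0,\delta/v]$, the derivative $\psi'$ is bounded above and below by positive constants. Thus $p_R^\infty-p_R$ is comparable to $\sum_r\Delta_r$. The choice $L=\sqrt{E/R}\,I$ makes this sum $O(1/E)$, so a minimizer of (3) also has $\Delta_r=O(1/E)$.

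For any family with $\Delta_r=O(1/E)$, we have $a\to a^\infty$, and Taylor expansion gives
$$\frac1{1+p_R}=\frac1{1+p_R^\infty}+\sum_r\lambda_r\Delta_r+O(E^{-2}).$$
Put $H'=\sum_r\lambda_ra_{[r]}a_{[r]}^T$, so that $H'\to H$. Since $T_r\preceq T_R$, the Cauchy–Schwarz inequality gives
$$\sum_r\lambda_r\Delta_r\ge\operatorname{tr}\big(H'(I+T_R)^{-1}\big)\ge\frac{(\operatorname{tr}H'^{1/2})^2}{R+E}.$$

For the reverse bound, $H$ is positive definite because every $a_\ell^\infty$ and $\lambda_r$ is positive. Choose a lower triangular $L$ with $L^TL=E\,H^{1/2}/\operatorname{tr}H^{1/2}$. If $L_r$ is its leading $r\times r$ block, then the leading block of $(L^TL)^{-1}$ is $(L_r^TL_r)^{-1}$. Hence $\Delta_r\le a_{[r]}^T(L^TL)^{-1}a_{[r]}=O(1/E)$, and
$$\sum_r\lambda_r\Delta_r\le\operatorname{tr}\big(H'(L^TL)^{-1}\big)=\frac{(\operatorname{tr}H^{1/2})^2+o(1)}E .\qquad∎$$
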